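# On the Approximation Power of Compositions of a Single Tent Map

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how simple a ReLU block $g$ can be if the networks $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1$, with $\mathcal L_1,\mathcal L_2$ affine, are to be universal. We show that one neuron is enough. For almost every $s\in(1,2)$, the affinely rescaled iterates of the tent map $g(x)=1-s|x|$ are dense in $L^p([0,1])$ for all $p<\infty$. For every non-affine $C^1$ target, the best error after $r$ compositions is $(\log^*r)^{-1+o(1)}$, where $\log^*$ is the iterated logarithm. We extend the density result to $[0,1]^d$ with a fixed map of $\mathbb R^d$ that has two linear pieces. Neither the dimension nor the number of pieces can be lowered. Finally, we prove that scalar blocks of bounded size are never universal in the uniform norm.

## 1. Introduction

Repeating one block is the most extreme form of parameter sharing in a deep network. Zhang, Lu, and Zhao (2023) proved that it is compatible with universal approximation. Their repeated-composition networks (RCNets) have the form $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1$, where $g^{\circ r}$ is the $r$-th iterate of $g$. They approximate $f\in C([0,1]^d)$ in $L^p$ with error $O(\omega_f(r^{-1/d}))$, where $\omega_f$ is the modulus of continuity. The block has width $69d+48$ and depth $5$, and it acts on $\mathbb R^{5d+5}$. The additional coordinates hold counters and a binary description of $f$.

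This paper asks whether any of that machinery is needed. Can the block be a scalar function? Can it have only two linear pieces? A scalar block has no coordinate in which to store a counter or a program, so one might expect negative answers. Both answers are positive.

Let $\mathcal H_r(g)$ be the set of functions $\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1$ on the unit cube, where $\mathcal L_1$ and $\mathcal L_2$ are affine and $\mathcal L_2$ is real-valued. Put
$$\mathcal H(g)=\bigcup_{r\ge0}\mathcal H_r(g),\qquad E_p(f;g,r)=\inf_{\phi\in\mathcal H_r(g)}\|\phi-f\|_{L^p}.$$
We write $\log=\log_2$, and $\log^*r$ is the number of times $\log$ must be applied to $r$ to obtain a number at most $1$. With $\sigma(x)=\max\{x,0\}$, the tent map
$$g_s(x)=1-s|x|=1+sx-2s\sigma(x),\qquad x\in\mathbb R,$$
is one ReLU neuron with a linear skip connection.

**Theorem 1.1.** *For Lebesgue almost every $s\in(1,2)$, the following hold for all $p\in[1,\infty)$ and $r\ge3$.*

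*(i) For every $f\in C([0,1])$,*
$$E_p(f;g_s,r)\le C(s,p)\,\omega_f\Big(\frac{\log\log^*r}{\log^*r}\Big).$$

*(ii) For every non-affine $f\in C^1([0,1])$, there is $c(s,f)>0$ such that*
$$E_p(f;g_s,r)\ge\frac{c(s,f)}{\log^*r}.$$

Since continuous functions are dense in $L^p$, we obtain a corollary.

**Corollary 1.2.** *For almost every $s\in(1,2)$, the functions $x\mapsto a\,g_s^{\circ r}(bx+b_0)+a_0$ are dense in $L^p([0,1])$ for every $p\in[1,\infty)$.*

Thus every function appears, to any accuracy, in some window of the graph of some iterate. The slope can be drawn at random before the target is known. The price is depth: to approximate $x^2$ within $\varepsilon$, the least possible $r$ is a tower of twos of height between $c\varepsilon^{-1}$ and $C\varepsilon^{-1}\log(1/\varepsilon)$. The familiar sawtooth, $s=2$, is not universal (Section A.3).

One neuron also suffices for several variables. For $n\ge2$, define $\boldsymbol g_s:\mathbb R^n\to\mathbb R^n$ by
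$$\boldsymbol g_s(z,y_1,\dots,y_{n-1})=\big(1-s|z|+sy_1,\ sy_2,\ \dots,\ sy_{n-1},\ sy_1\big).$$

**Theorem 1.3.** *Given $n\ge2$, there is a residual, hence dense, set of $s\in(1.99,2)$ for which $\mathcal H(\boldsymbol g_s)$ is dense in $L^p([0,1]^n)$ for all $p\in[1,\infty)$. For the same $s$, with inputs in $[0,1]^{n-1}$, it is uniformly dense in $C([0,1]^{n-1})$.*

If a block acts on $\mathbb R^n$ with $n<d$, each of its RCNets is constant along some direction, which prevents density in $L^p([0,1]^d)$ (Cai, 2023, Lemma 1). A block with one linear piece produces only affine functions. Therefore *a universal block for $L^p([0,1]^d)$ on $\mathbb R^n$ with at most $k$ pieces exists if and only if $n\ge d$ and $k\ge2$.*

The restriction $p<\infty$ in Theorem 1.1 cannot be removed, even if the block has more pieces and depends on the target.

**Theorem 1.4.** *There is a $6$-Lipschitz $f:[0,1]\to[0,1]$ such that*
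$$E_\infty(f;g,r)\ge7^{-k^2}$$
*for all $r\ge0$, all $k\ge2$, and all continuous piecewise linear $g:\mathbb R\to\mathbb R$ with at most $k$ pieces. The same $f$ is a uniform limit of compositions of (different) scalar maps with at most five pieces each.*

The last sentence shows that the obstruction comes from parameter sharing. By Theorems 1.3 and 1.4, the least state dimension for uniform approximation on $[0,1]$ by RCNets of bounded block size is two.

Section 2 reviews earlier work, Section 3 explains the proofs, and Section 4 concludes. Complete proofs are in the appendix.

## 2. Related Work

We discuss tent map dynamics first, then networks with shared parameters, and finally narrow networks.

### 2.1. Tent Maps and Dynamical Systems

Iterated tent maps are a standard tool for depth separation (Telgarsky, 2016; Sanford and Chatziafratis, 2021). Weighted *sums* of iterates approximate $x^2$ (Yarotsky, 2017), and Huang and Zhang (2026) study the rigidity of such sums for general scalar generators. An RCNet has access to only one iterate.

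For almost every slope in $(\sqrt2,2)$, the orbit of the turning point is dense in the core (Brucks and Misiurewicz, 1996) and typical for the absolutely continuous invariant measure (Bruin, 1998). We need a quantitative version with control of the branch at each return, and we prove it in full. That proof uses two classical ideas: the growth of parameter derivatives, as in those papers, and counting inequalities in the spirit of Lasota and Yorke (1973).

The closest dynamical precedent is due to Barge, Brucks, and Diamond (1996). For a residual set of slopes, they find a copy of every tent map inverse limit inside every open subset of a single one. Close returns of the turning point drive their result and ours. Their conclusion is topological, whereas ours is metric and permits only affine changes of coordinates. Generic diffeomorphisms in certain open sets are also known to have universal renormalized iterates (Bonatti and Díaz, 2003; Turaev, 2015). Those constructions perturb in an infinite-dimensional space of maps.

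### 2.2. Networks with Shared Parameters

Storing a program in the digits of a recurrent state goes back at least to Siegelmann and Sontag (1995). After Zhang, Lu, and Zhao (2023), Abadie, Hutter, and Bölcskei (2026) constructed fixed ReLU recurrences that converge to a given continuous function on an interval. Huang, Pang, and Ye (2026) obtain optimal rates on Hölder classes with one target-dependent bias. They also obtain uniform convergence to any continuous scalar target with $\min\{3d+4,\,d+42\}$ neurons.

These works give much faster rates than ours, and the last two give convergence of a single trajectory. We keep the RCNet convention that $\mathcal L_1,\mathcal L_2$ may depend on the accuracy, and we reduce the block to its minimum.

### 2.3. Approximation with Few Neurons per Layer

Without parameter sharing, residual networks with one neuron per block are universal (Lin and Jegelka, 2018; Zhou, Zhou, and Yang, 2026). Cai (2023, Lemma 8) proves $L^p$ density at width one when both absolute values and leaky ReLUs are available. Proposition 3.1 below needs only absolute values and translations, and our theorems make all layers identical. The proof of Theorem 1.3 uses the max-min strings of Hanin and Sellke (2017).

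## 3. Ideas for Proving Theorems 1.1, 1.3, and 1.4

Call $V_a(x)=|x-a|$ a *fold*. A short interval at the turning point $0$ is folded once by $g_s$ and then travels affinely until it returns to $0$. The position of that return decides where it is folded next. A typical orbit of $0$ comes close to every position, so the choice of window can prescribe a whole sequence of folds. We develop this in four steps.

**Step 1: Compositions of folds are dense.**

Read backwards, a fold extends a path by retracing its end. Repeated retracing creates a long plateau at a chosen height. One further retracing recovers a ramp through all heights, from which the next plateau can start.

**Proposition 3.1.** *Let $y_1,\dots,y_M\in[0,1]$, $h\in(0,1]$, and $T\ge8$. There exist $N\le M(\log(T/h)+3)$ and $a_1,\dots,a_N\in[0,1]$ such that*
$$\psi(x)=2-MT\cdot V_{a_1}\circ\cdots\circ V_{a_N}(1-x)$$
*maps $[0,1]$ into $[0,2]$, and $|\psi-y_i|\le h$ on $[\frac{i-1}M,\frac iM]$ for all $i$, outside a set of total measure at most $8/T$.*

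**Step 2: Returns of the turning point.**

The upper bound needs dense returns, and the lower bound needs slow recurrence.

**Proposition 3.2.** *Almost every $s\in(1,2)$ has the following two properties.*

**(D)** *There are $\rho\in(0,1]$ and $C_0\ge1$ such that, for all $y\in[0,\rho]$ and $\delta\in(0,1]$, there exist an integer $1\le t\le C_0\delta^{-2}$ and a real $y'$ with $|y'-y|\le\delta$ and*
$$|g_s^{\circ t}(x)|=|s^tx-y'|\qquad\text{for }0\le x\le\rho s^{-t}.$$

**(S)** *There is $\kappa>0$ such that $|g_s^{\circ t}(0)|\ge\kappa t^{-2}$ for all $t\ge1$.*

**Step 3: Iterates reproduce all compositions of folds.**

After $r$ iterations the relevant window has length about $s^{-r}$. Adding one more fold means waiting for a return to this window, which takes time exponential in $r$.

**Proposition 3.3.** *If $s$ satisfies (D), there is $C=C(s)$ with the following property. Given $a_1,\dots,a_N\in[0,1]$, $\varepsilon\in(0,1]$, and $r$ with*
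$$\log^*r\ge2N+\log^*(N/\varepsilon)+C,$$
*some $\phi\in\mathcal H_r(g_s)$ satisfies $|\phi-V_{a_1}\circ\cdots\circ V_{a_N}|\le\varepsilon$ on $[0,1]$.*

**Step 4: The tower is unavoidable.**

A *lap* of a piecewise linear function is a maximal interval on which it is affine. On any window, an iterate either has few turning values or has laps of average height bounded below. Neither kind of function can approximate a curved graph well.

**Proposition 3.4.** *If $s$ satisfies (S), there is $C=C(s)$ such that, for every nondegenerate compact interval $J$ and every $r\ge3$, at least one of the following holds.*

*(a) There are at most $C\log^*r$ times $0\le t<r$ with $0\in g_s^{\circ t}(J)$.*

*(b) The function $g_s^{\circ r}$ has at most $Cs^r|J|$ laps on $J$.*

For Theorem 1.3, the coordinates $y_i$ shift each fold by a linear function, which we control through the itinerary of the turning point.

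For Theorem 1.4, we use a binary tree of nested zigzags. A block with few pieces must create a zigzag and two of its disjoint descendants at the same place. This contradicts the fact that iterates of one map commute.

## 4. Conclusion

Universal approximation in $L^p$ by repeated composition needs neither extra coordinates nor more than one neuron. For a typical tent map, the rate is $1/\log^*r$ up to a factor $\log\log^*r$. The depth and the precision involved are far beyond practical use, so these results concern expressive power only.

Several questions remain open. We have not closed the gap $\log\log^*r$, exhibited a specific universal slope, or obtained a rate in Theorem 1.3. It would also be interesting to know the best rate when the slope may depend on the target.

## A. Proof of Theorem 1.1 with Propositions

### A.1. Notation

We write $|X|$ for the Lebesgue measure of $X$. Positive constants $c,C$ may change from line to line. We use the inequality $\omega_f(jt)\le j\omega_f(t)$ for integers $j\ge1$. Throughout this section, $s$ satisfies (D) and (S).

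### A.2. The Upper Bound

Assume that $f$ is not constant, and let $M\ge2$ be an integer. Set
$$\tilde f=\frac{f-\min f}{M\omega_f(1/M)},\qquad y_i=\tilde f(i/M).$$
Then $0\le\tilde f\le1$, and $|\tilde f-y_i|\le1/M$ on $[\frac{i-1}M,\frac iM]$. Proposition 3.1 with $h=1/M$ and $T=8(2M)^p$ gives a function $\psi$ with $N\le C(p)M\log M$ folds and
$$\|\psi-\tilde f\|_{L^p}\le\frac2M+2\Big(\frac8T\Big)^{1/p}=\frac3M.$$

Apply Proposition 3.3 with $\varepsilon=1/(M^2T)$. There is $C_1=C_1(s,p)\ge1$ such that $\psi$ is uniformly within $1/M$ of a member of $\mathcal H_r(g_s)$ whenever $\log^*r\ge C_1M\log M$. For these $r$,
$$E_p(f;g_s,r)\le4\omega_f(1/M).$$

Given $r\ge3$, put $L=\log^*r\ge2$ and $M=\lfloor L/(C_1\log L)\rfloor$. If $M\ge2$, the last bound applies and $1/M\le2C_1(\log L)/L$. Otherwise $1\le2C_1(\log L)/L$, and a constant function has error at most $\omega_f(1)$. In both cases (i) follows. ∎

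### A.3. The Lower Bound

**Lemma A.1.** *Let $X$ be an interval of length $l\le1$, let $\gamma\in(0,1]$ and $\lambda\ge0$, and let $f\in C^1(X)$ satisfy*
$$|f'|\ge\gamma\quad\text{and}\quad\big||f'|-\lambda\big|\ge\gamma(1+\lambda)\qquad\text{on }X.\tag{1}$$
*Let $\phi$ be continuous and piecewise linear on $X$, with slopes $\pm\lambda$. Suppose it has $n$ laps and takes $v$ distinct values at their endpoints. Then*
$$\|\phi-f\|_{L^1(X)}\ge c(\gamma,l)\max\Big\{\frac{1+\lambda}n,\ \frac1v\Big\}.$$

*Proof of Theorem 1.1(ii).* It suffices to take $p=1$. The function $|f'|$ is continuous and not constant. Choose four disjoint closed intervals of a common length $l$ on which its ranges are pairwise disjoint and omit $0$. There is then $\gamma\in(0,1]$ such that, for each $\lambda\ge0$, condition (1) holds on at least three of them.

Let $\phi=\mathcal L_2\circ g_s^{\circ r}\circ\mathcal L_1$, where $\mathcal L_2$ and $\mathcal L_1$ have slopes $a$ and $b$. Then $\phi$ has slopes $\pm\lambda$ with $\lambda=|ab|s^r$. Lemma A.1 covers constant $\phi$, so assume $ab\ne0$.

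The interval $I=[-\frac1{s-1},\frac1{s-1}]$ and its complement are both invariant under $g_s$. Hence $g_s^{\circ r}$ is affine on each component of the complement. Among our four intervals, choose one, $X$, that satisfies (1) and avoids the two points of $\mathcal L_1^{-1}(\partial I)$.

If $\mathcal L_1(X)$ lies outside $I$, then $\phi$ is affine on $X$, and Lemma A.1 bounds the error below by a constant. Otherwise apply Proposition 3.4 to $J=\mathcal L_1(X)\subseteq I$.

In case (a), each turning value of $g_s^{\circ r}$ on $J$ equals $g_s^{\circ(r-t)}(0)$ for some $t<r$ with $0\in g_s^{\circ t}(J)$. Thus $v\le C\log^*r+2$, and Lemma A.1 gives the claim.

In case (b), we have $n\le C|b|s^r$, so Lemma A.1 gives an error of at least $c|a|$. On the other hand, $\phi$ varies by at most $|a||I|$ on $X$, while $f$ has $L^1(X)$-distance at least $\gamma l^2/4$ from the constants. The error is therefore at least
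$$\max\{c|a|,\ \gamma l^2/4-|a||I|\},$$
which has a positive lower bound independent of $a$. ∎

For $s=2$, all turning values of $g_s^{\circ r}$ are $\pm1$. Then $v\le4$, and Lemma A.1 shows that no non-affine $C^1$ function can be approximated.

### A.4. Proof of Lemma A.1

On each lap, $\phi-f$ is monotone and $|(\phi-f)'|\ge\gamma(1+\lambda)$. A lap of length $l_j$ thus contributes at least $\gamma(1+\lambda)l_j^2/4$ to the error. Since $\sum_jl_j^2\ge l^2/n$, the first bound follows. It implies the second when $\lambda=0$, so let $\lambda>0$.

Put $\eta=\gamma l/(16v)$ and $\varepsilon=\gamma l\eta/4\le\eta$. The points at which $f$ is within $2\eta$ of one of the $v$ values have measure at most $4v\eta/\gamma=l/4$. Let $G$ be the set of the other points at which $|\phi-f|\le\varepsilon$.

At a point of $G$, the value of $\phi$ is at least $\eta$ away from its values at both ends of the lap. Each lap meeting $G$ therefore has length at least $2\eta/\lambda$, and there are at most $\lambda/(2\eta)$ such laps. Each meets $G$ in measure at most $2\varepsilon/(\gamma(1+\lambda))$. Hence $|G|\le\varepsilon/(\gamma\eta)=l/4$.

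It follows that $|\phi-f|>\varepsilon$ on a set of measure at least $l/2$, which gives the second bound. ∎

## B. Proof of Proposition 3.1

A *path* is a continuous piecewise linear function $\Gamma:[0,L]\to\mathbb R$ with slopes $\pm1$. To *retrace* a length $\ell\le L$ is to extend it by $\Gamma(L+x)=\Gamma(L-x)$ for $0\le x\le\ell$. This replaces the reversed path $\widetilde\Gamma(x)=\Gamma(L-x)$ by $\widetilde\Gamma\circ V_\ell$.

Start with the *ramp* $\Gamma(x)=x$ on $[0,2]$, and retrace lengths $\ell_1,\dots,\ell_N$ in turn. The resulting path takes values in $[0,2]$. If its length is $L$, then
$$\Gamma(Lx)=2-L\cdot V_{\ell_1/L}\circ\cdots\circ V_{\ell_N/L}(1-x),\qquad x\in[0,1].\tag{2}$$

We build $M$ consecutive blocks of length $T$, each beginning with a ramp. Suppose the current path ends with the ramp that begins block $i$.

1. Retrace $2-y_i$. On the last $h$ units of length, the path lies in $[y_i,y_i+h]$. Call this part the plateau.
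2. Retracing some or all of the plateau prolongs it within $[y_i,y_i+h]$, by any factor up to two. Using at most $\log(T/h)$ retracings, bring its length to $T/2-4+y_i+h\in[h,T/2]$. The block now has length $T/2$.
3. Retrace $T/2$. This completes the block, which ends with a descent from $2$ to $0$.
4. If $i<M$, retrace $2$ to obtain the next ramp.

In block $i$, the path lies in $[y_i,y_i+h]$ except on a set of measure at most $8$. Each block uses at most $\log(T/h)+3$ retracings. Equation (2) with $L=MT$ proves the proposition. ∎

## C. Proof of Proposition 3.2

With $\operatorname{sgn}0=1$, define functions of $s$ by
$$u_1=1,\qquad u_{t+1}=su_t-\operatorname{sgn}u_t.$$
Induction on $t$ gives
$$|g_s^{\circ t}(x)|=\big|u_t-s^t|x|\big|\qquad\text{if }s^i|x|\le|u_i|\text{ for }1\le i<t.\tag{3}$$
Indeed, if $|g_s^{\circ i}(x)|=\operatorname{sgn}(u_i)(u_i-s^i|x|)$, then $g_s^{\circ(i+1)}(x)=-\operatorname{sgn}(u_i)(u_{i+1}-s^{i+1}|x|)$. In particular, $|u_t|=|g_s^{\circ t}(0)|\le1$.

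Fix $\alpha\in(\sqrt2,2)$, and put $P=(\alpha,2)$ and $\theta=2/\alpha^2<1$. For $t\ge2$, we use the following terms.

- A *$t$-interval* is an open interval $W\subseteq P$ on which none of $u_1,\dots,u_{t-1}$ vanishes. Then $u_1,\dots,u_t$ are polynomials on $W$.
- Its *weight* is $w_t(W)=(\inf W)^{-t}$. It is *long* if $u_t(W)\supseteq[-\frac25,\frac25]$.
- For a finite family $\mathcal W$ of disjoint $t$-intervals, $Z(\mathcal W)$ is the total weight, and $\Lambda(\mathcal W)$ is the total length of the long members.
- The *refinement* $\mathcal W'$ is the family of $(t+2)$-intervals obtained by cutting at the zeros of $u_t$ and $u_{t+1}$.

**Lemma C.1.** *There are absolute constants $c,C>0$ and $\rho\in(0,\frac1{10}]$ such that the following hold for every $t$-interval $W$ and every such family $\mathcal W$.*

*(a) On $W$, $s^i/64\le u_i'(s)\le2s^i$ for $2\le i\le t$. Moreover, $|W|\le128w_t(W)$, and $w_t(W)\le C|W|$ if $W$ is long.*

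*(b) $Z(\mathcal W')\le\theta Z(\mathcal W)+C\Lambda(\mathcal W')$.*

*(c) If $W$ is long, $y\in[0,\frac1{10}]$, and $\delta\in(0,\frac1{10}]$, then $H=\{s\in W:|u_t-y|\le\delta\}$ is a closed interval of length at least $c\delta|W|$. Every $s\in H$ satisfies*
$$|u_i|\ge\rho s^{i-t}\qquad\text{for }1\le i<t.\tag{4}$$

### C.1. Proof of Proposition 3.2 with Lemma C.1

**Step 1: Property (S) on $P$.**

The interval $P$ is both a $2$-interval and a $3$-interval. Repeated refinement gives, for each $t\ge2$, a family of $t$-intervals that covers all but finitely many points of $P$. By (b), the total weights are bounded independently of $t$. By (a),
$$|\{s\in P:|u_t|<t^{-2}\}|\le C(\alpha)\,t^{-2}.$$
Each $u_t$ has finitely many zeros, so the Borel–Cantelli lemma gives (S) for almost every $s\in P$.

**Step 2: Property (D) on $P$.**

Fix $y$ and $\delta$ as in (c). Say that $s$ *hits at time $t$* if $|u_t-y|\le\delta$ and (4) holds.

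Start with $\mathcal W_1=\{P\}$. Obtain $\mathcal W_{j+1}$ by refining $\mathcal W_j$ and deleting $H$ from each long member of $\mathcal W_j'$. Then $\mathcal W_j$ is a family of $2j$-intervals. Up to finitely many points, it covers all parameters that have not hit by time $2j$.

Write $m_j$ for its total length, $Z_j=Z(\mathcal W_j)$, and $\Lambda_j=\Lambda(\mathcal W_j')$. A deletion splits a long member $W$ in two, which adds at most $C|W|$ to the total weight. Hence there are constants $c_1\le1\le C_1$ with
$$Z_{j+1}\le\theta Z_j+C_1\Lambda_j,\qquad m_{j+1}\le m_j-c_1\delta\Lambda_j,\qquad m_j\le128Z_j.$$
Put $\beta=c_1\delta/C_1$ and $\Xi_j=m_j+\beta Z_j\le129Z_j$. The terms with $\Lambda_j$ cancel, and
$$\Xi_{j+1}\le\Xi_j-(1-\theta)\beta Z_j\le\Big(1-\frac{(1-\theta)\beta}{129}\Big)\Xi_j.$$
Thus $m_j\le2e^{-c(\alpha)\delta j}$.

For an integer $q\ge10$, take $\delta=1/q$, $j=q^2$, and each $y\in q^{-1}\mathbb Z\cap[0,\frac1{10}]$. The parameters that miss one of these targets up to time $2q^2$ have measure at most $2qe^{-c(\alpha)q}$, which is summable in $q$.

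Almost every $s\in P$ therefore has the following property for all large $q$: for each $y\in[0,\rho]$, there is $t\le2q^2$ satisfying (4) and $|u_t-y|\le2/q$. By (3), this gives (D) with $y'=u_t$.

**Step 3: The remaining slopes.**

Letting $\alpha$ decrease to $\sqrt2$ proves the proposition on $(\sqrt2,2)$. Now let $1<s<\sqrt2$ and $\nu=s-1$. For $|x|\le1$ we have $g_s(\nu x)\ge1-s\nu>\frac25$, and hence $g_s^{\circ2}(\nu x)=-\nu g_{s^2}(x)$. Since $g_{s^2}$ is even and preserves $[-1,1]$,
$$g_s^{\circ2t}(\nu x)=-\nu\,g_{s^2}^{\circ t}(x)\qquad\text{for }|x|\le1,\ t\ge1.$$
The odd iterates of $0$ under $g_s$ exceed $\frac25$. So (S) and (D) pass from $s^2$ to $s$, with $\nu\rho$ in place of $\rho$. Taking square roots repeatedly covers almost all of $(1,2)$. ∎

### C.2. Proof of Lemma C.1

(a) We have $u_{i+1}'=su_i'+u_i$ and $|u_i|\le1$. This gives $u_i'\le s^{i-1}/(s-1)\le2s^i$.

The derivatives $u_2'=1$, $u_3'=2s-1$, and $u_4'=3s^2-2s-1$ are at least $1$, so they satisfy the lower bound. Next, $u_5'>3$:

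- If $s\ge\frac32$, then $u_5'\ge su_4'-1>3$.
- If $\sqrt2<s<\frac32$, then $u_3=s^2-s-1\in(-\frac12,0)$. Hence $u_4=su_3+1>0$ and $u_5'>su_4'>3$.

Therefore $u_5'-\frac1{s-1}>\frac12$. Since
$$u_{i+1}'-\tfrac1{s-1}\ge s\big(u_i'-\tfrac1{s-1}\big),$$
we obtain $u_i'\ge s^{i-5}/2\ge s^i/64$ for $i\ge5$.

From $|u_t|\le1$ it follows that $|W|\le128w_t(W)\le128\cdot2^{-t/2}$. In particular,
$$(\sup W/\inf W)^t\le e^{t|W|}\le C.\tag{5}$$
Thus $u_t'\le C/w_t(W)$ on $W$. If $W$ is long, this gives $w_t(W)\le C|W|$.

(b) By (a), $u_t$ has at most one zero in $W$, and $u_{t+1}$ has at most one in each resulting piece. So $W$ has at most four pieces in the refinement. If it has at most two, their total weight is at most $\theta w_t(W)$.

Otherwise $W$ contains a zero $s_1$ of $u_t$ and a zero $s_2$ of $u_{t+1}$. The open interval $W^*$ between them is one of the pieces. On $W^*$, the function $|u_{t+1}|$ runs from $1$ at $s_1$ to $0$ at $s_2$. Up to a constant sign, $u_{t+2}$ equals $s|u_{t+1}|-1$, which runs from $s_1-1>\frac25$ to $-1$. Hence $W^*$ is long. By (5) and (a), the pieces of $W$ have total weight at most
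$$4w_t(W)\le Cw_{t+2}(W^*)\le C|W^*|.$$
Summing over $W$ proves (b).

(c) The claim about the length of $H$ follows from $0<u_t'\le C/w_t(W)$ and $|W|\le128w_t(W)$. If $s\in H$, then $|u_t(s)|\le\frac15$, so $s$ is at distance at least $cw_t(W)$ from both ends of $W$. For $2\le i<t$, the function $u_i$ has no zero on $W$ and has derivative at least $(\inf W)^i/64$. Therefore
$$|u_i(s)|\ge\rho(\inf W)^{i-t}\ge\rho s^{i-t}$$
for a small absolute constant $\rho$. The case $i=1$ is trivial. ∎

## D. Proofs of Propositions 3.3 and 3.4

### D.1. Proof of Proposition 3.3

For $j\ge0$, define
$$G_j(x)=\rho^{-1}\big|g_s^{\circ j}(\rho s^{-j}x)\big|.$$
Each $G_j$ is even and $1$-Lipschitz on $\mathbb R$, and $G_0(x)=|x|$.

Put $\eta=\varepsilon/N$. Given $j\ge0$ and $a\in[0,1]$, apply (D) with $y=\rho s^{-j}a$ and $\delta=\rho s^{-j}\eta$. Write $y'=\rho s^{-j}a'$, so that $|a'-a|\le\eta$. For $x\in[0,1]$,
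$$\big|g_s^{\circ t}(\rho s^{-j-t}x)\big|=\rho s^{-j}|x-a'|,\qquad\text{so}\qquad G_{j+t}(x)=G_j(|x-a'|).$$
Thus $|G_{j+t}-G_j\circ V_a|\le\eta$ on $[0,1]$. Also $t\le B4^j$, where $B=4C_0(\rho\eta)^{-2}\ge4$.

Apply this successively to $a_1,\dots,a_N$. Each $V_{a_k}$ preserves $[0,1]$, so we obtain integers $r_0=0$ and $r_k\le r_{k-1}+B4^{r_{k-1}}$ with
$$|G_{r_N}-V_{a_1}\circ\cdots\circ V_{a_N}|\le\varepsilon\qquad\text{on }[0,1].$$

Let $R_0=B$ and $R_k=2^{2^{R_{k-1}}}$. Since $R+R4^R\le2^{2^R}$ for $R\ge4$, we have $r_k\le R_k$. Moreover, $\log^*R_N=2N+\log^*B$. For a suitable $C(s)$, the hypothesis on $r$ therefore implies $r>r_N$.

Finally, $|x|=(1-g_s(x))/s$ shows that $G_{r_N}\in\mathcal H_{r_N+1}(g_s)$, with an input map taking values in $[0,1]$. The affine map $x\mapsto(x-1)/s$ preserves $(-\infty,1]$ and is a right inverse of $g_s$ there. Applying it $r-r_N-1$ times after the input map shows that $G_{r_N}\in\mathcal H_r(g_s)$. ∎

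### D.2. Proof of Proposition 3.4

Choose $m_*\ge2$ such that $2\log_s(2\log_sm)\le\log m$ for all $m\ge m_*$, and put $\ell_0=\kappa/m_*^2$. Write $J_t=g_s^{\circ t}(J)$. Let $\tau$ be the first $t\le r$ with $|J_t|\ge\ell_0$, or $\tau=r$ if there is none.

**Step 1: Few folds occur before time $\tau$.**

Let $t_1<\dots<t_N$ be the times $t<\tau$ with $0\in J_t$, and put $m_i=t_{i+1}-t_i$. The interval $J_{t_{i+1}}$ contains both $0$ and $g_s^{\circ m_i}(0)$. By (S),
$$\kappa m_i^{-2}\le|J_{t_{i+1}}|<\ell_0,$$
so $m_i>m_*$.

One application of $g_s$ multiplies the length of an interval by at least $s/2$, and by exactly $s$ if the interval omits $0$. For $i\le N-2$, this gives
$$\ell_0>|J_{t_{i+2}}|\ge\tfrac12s^{m_{i+1}}\kappa m_i^{-2}.$$
Hence $m_{i+1}\le2\log_sm_i$, and so $m_{i+2}\le\log m_i$ for $i\le N-3$. The positive integers $\log^*m_1,\log^*m_3,\dots$ are therefore strictly decreasing. Since $m_1\le r$, we get $N\le2\log^*r+1$.

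**Step 2: Laps become tall soon after time $\tau$.**

Fix an integer $q$ with $s^q\ge4$. If $r\le\tau+qN$, then $0\in J_t$ for at most $(q+1)N$ times $t<r$, and (a) holds.

Otherwise $\tau<r$, so $s^\tau|J|\ge\ell_0$. Let $n_t$ be the number of laps of $g_s^{\circ t}$ on $J$, and put $\xi_t=n_t/(s^t|J|)$. We have $n_{t+1}\le2n_t$ always, and $n_{t+1}=n_t$ when $0\notin J_t$. Thus $\xi_\tau\le2^N/\ell_0$.

The map $g_s^{\circ q}$ has finitely many breakpoints. It therefore has at most $2+C_2\ell$ laps on any interval of length $\ell$, for some $C_2=C_2(s)$. The images of the laps of $g_s^{\circ t}$ have total length $s^t|J|$, so
$$n_{t+q}\le2n_t+C_2s^t|J|,\qquad\text{and hence}\qquad\xi_{t+q}\le\tfrac12\xi_t+C_2.$$
Between times $\tau$ and $r$ we can apply this at least $N$ times, with fewer than $q$ steps left over. Consequently $\xi_r\le2^q(\ell_0^{-1}+2C_2)$, which is (b). ∎

## E. Proof of Theorem 1.3

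Put $m=n-1$ and write points of $\mathbb R^n$ as $(z,y)$ with $y\in\mathbb R^m$. The following lemma replaces property (D).

**Lemma E.1.** *A residual set of $s\in(1.99,2)$ has the following property. For every $k\in2\mathbb Z^m$ and every nonempty open $U\subseteq(-\frac1{10},\frac1{10})$, there are $t\ge1$ and $b\in U$ such that*
$$\boldsymbol g_s^{\circ t}\big(s^{-t}(z,y)\big)=\big(\pm(|z|-k\cdot y-b),\ y\big)\qquad\text{if }|z|+(1+\|k\|_1)\|y\|_\infty\le\tfrac1{200}.$$

We also use one known result. A *max-min string* is obtained from an affine function by finitely many operations $\varphi\mapsto\max\{\varphi,\ell\}$ or $\varphi\mapsto\min\{\varphi,\ell\}$, with $\ell$ affine.

**Theorem E.2** (Hanin and Sellke, 2017, Proposition 3). *Max-min strings are uniformly dense in $C([0,1]^m)$.*

### E.1. Proof of Theorem 1.3 with Lemma E.1

Regard $y\in[0,1]^m$ as a parameter. Consider finite compositions of the maps $z\mapsto|z|$ and $z\mapsto\pm z+\ell(y)$, with $\ell$ affine. Let $\mathcal M$ be the set of their locally uniform limits on $\mathbb R\times[0,1]^m$. Its members are $1$-Lipschitz in $z$, and it is closed under composition in $z$.

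**Step 1: If $F\in\mathcal M$ and $\mathcal L$ is an affine map from the input cube to $\mathbb R\times[0,1]^m$, then $F\circ\mathcal L$ is a uniform limit of members of $\mathcal H(\boldsymbol g_s)$.**

We have $|\pm z+\ell|=|z\pm\ell|$, and $z=|z+A|-A$ for $z\ge-A$. On a compact set, every finite composition therefore equals $\Phi(z+A,y)-A$, where $A$ is large and
$$\Phi(z,y)=\big|\cdots\big||z|-\ell_N(y)\big|\cdots-\ell_1(y)\big|.$$
It suffices to approximate $\Phi$ on a compact set. After a small perturbation, $\ell_j(y)=k_j\cdot y/Q+a_j$ with $k_j\in2\mathbb Z^m$ and a common integer $Q\ge1$.

Let $A'$ bound $|z|$ and all intermediate values of $\Phi$ on this set. Choose $\mu>0$ with $\mu(A'+1+\|k_j\|_1+|a_j|)\le\frac1{200}$ for all $j$. With $[\cdot]_1$ denoting the first coordinate, define
$$G_r(z,y)=\mu^{-1}\Big|\big[\boldsymbol g_s^{\circ r}\big(\mu s^{-r}(z,y/Q)\big)\big]_1\Big|.$$
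This function is even and $1$-Lipschitz in $z$, and $G_0=|z|$. It is realized with $r+1$ compositions, because $|z|$ is an affine function of $\boldsymbol g_s(z,y)$.

Apply Lemma E.1 to $k_j$ and a small neighborhood of $\mu s^{-r}a_j$. We obtain $t$ such that
$$G_{r+t}(z,y)=G_r\big(\big||z|-k_j\cdot y/Q-a_j'\big|,\ y\big)\qquad\text{for }|z|\le A',$$
with $a_j'$ as close to $a_j$ as we wish. Doing this for $j=1,\dots,N$ approximates $\Phi$, exactly as in Section D.1.

**Step 2: $\mathcal M$ contains $\max\{z,\ell(y)\}$.**

Let $R_b(z)=b+|z-b|$. The map $R_{-2^{-q}}\circ R_{-2^{-q+1}}\circ\cdots\circ R_{-2^{q-1}}$ fixes $[0,\infty)$ pointwise and sends $[-2^q,0]$ into $[-2^{-q},0]$. Letting $q\to\infty$ gives $\sigma\in\mathcal M$. Now use $\max\{z,\ell\}=\sigma(z-\ell)+\ell$.

**Step 3: Building several strings at once.**

Call a tuple $(\varphi_1,\dots,\varphi_M)$ in $C([0,1]^m)$ *attainable* if, for all $b_1,\dots,b_M\in\mathbb R$, there are $F\in\mathcal M$ and $z_1,\dots,z_M\in\mathbb R$ with
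$$F(z_i,y)=b_i+\varphi_i(y)\qquad\text{for all }i\text{ and }y.$$
The zero tuple is attainable, and so is the negative of an attainable tuple.

We claim that attainability survives replacing one entry $\varphi_j$ by $\max\{\varphi_j,\ell\}$. Given the $b_i$, let $A>0$ bound all $|b_i+\varphi_i|$ and $|b_j+\ell|$. First attain the old tuple with $b_j-4A$ in place of $b_j$. Next apply $z\mapsto\max\{z,\,b_j-4A+\ell(y)\}$, which changes only entry $j$. Finally apply $R_{-A}\circ R_{-3A}$, which fixes $[-A,A]$ pointwise and translates $[-5A,-3A]$ by $4A$. This proves the claim.

By negation, the same holds for minima. Since $\ell=\min\{\max\{0,\ell\},\ell\}$, every tuple of max-min strings is attainable.

**Step 4: Density.**

Uniform density in $C([0,1]^m)$ follows from Theorem E.2, Step 3 with $M=1$, and Step 1 with $\mathcal L(y)=(z_1,y)$.

Now let $f\in C([0,1]^n)$ and $\varepsilon>0$. Choose $M$ and strings $\varphi_i$ such that $|f(x,y)-\varphi_i(y)|\le\varepsilon$ for $x\in[\frac{i-1}M,\frac iM]$. Step 3 gives $F$ and $z_i$ with $F(z_i,y)=\varphi_i(y)$.

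After an affine change of values, Proposition 3.1 gives $\psi$ with $|\psi-z_i|\le\varepsilon$ on these intervals outside a set of measure at most $8/T$. The function $\psi$ is bounded independently of $T$. For large $T$, it follows that $F(\psi(x),y)$ is within $3\varepsilon$ of $f$ in $L^p$.

Because $\beta V_a(x)=V_{\beta a}(\beta x)$ for $\beta>0$, the function $F(\psi(x),y)$ is a member of $\mathcal M$ evaluated at $(\beta x,y)$ for some $\beta$. Step 1 completes the proof. ∎

### E.2. Proof of Lemma E.1

Read the indices of $y_j$ and of the basis vectors $e_j\in\mathbb R^m$ modulo $m$. With $u_i$ as in Section C, set
$$\epsilon_i=\operatorname{sgn}u_i,\qquad k_1=e_1,\qquad k_{i+1}=k_i-\epsilon_ie_{i+1}.$$
The first coordinate $z_i$ of $\boldsymbol g_s^{\circ i}(z,y)$ satisfies $z_{i+1}=1-s|z_i|+s^{i+1}y_{i+1}$. The induction that proves (3) now gives
$$|z_t|=\big|u_t-s^t(|z|-k_t\cdot y)\big|\qquad\text{if }s^i\big||z|-k_i\cdot y\big|\le|u_i|\text{ for }1\le i<t.\tag{6}$$

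Let $O(k,U)$ be the set of $s\in(1.99,2)$ for which some positive multiple $t$ of $2m$ satisfies
$$k_t=k,\qquad u_t\in U,\qquad|u_i|>\tfrac1{200}(t-i)s^{i-t}\quad\text{for }1\le i<t.\tag{7}$$
This set is open. For $s\in O(k,U)$, the bound $\|k_i\|_1\le\|k\|_1+t-i$ allows us to apply (6) at $s^{-t}(z,y)$. This yields the identity of the lemma with $b=u_t$. It suffices to consider intervals $U$ with rational endpoints, so by Baire's theorem we need only show that $O(k,U)$ is dense.

Every nonempty open interval $P'\subseteq(1.99,2)$ contains a long $t_0$-interval $W$ for some $t_0$. Otherwise Lemma C.1(b) would make the total weights of its refinements tend to zero, although they are at least $|P'|/128$. Let $W_0\subset W$ be the compact interval that $u_{t_0}$ maps onto $[-\frac25,\frac25]$. The vector $k_{t_0}$ is constant on $W$.

**Step 1: Choosing the signs $\epsilon_{t_0},\dots,\epsilon_{t-1}$.**

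Begin with $+,-,-$, and continue with alternating signs up to index $t_1-1$, where $t_1$ is a multiple of $2m$. Each coordinate of $k_{t_1}$ is then a sum of an even number of signs, so $k_{t_1}\in2\mathbb Z^m$.

Continue with copies of one block of length $2m$, consisting of an alternating word of length $m$ followed by its negative. A block does not change $k_i$, and the repeated blocks have runs of equal signs of length at most two. Flipping a suitable sign in a block adds any chosen vector $\pm2e_j$.

We can therefore reach $k_t=k$ by flips that are at least ten places from each other and from $t_1$. All runs then have length at most five. Appending further blocks makes $t$ as large as we wish.

**Step 2: Realizing these signs.**

Fix $b\in U$. Define functions of $s$ by $v_t=b$ and $v_i=(v_{i+1}+\epsilon_i)/s$ for $t_0\le i<t$. We claim that
$$\tfrac1{200}<\epsilon_iv_i<0.99.$$
Argue by downward induction. The lower bound follows from $|v_{i+1}|<0.99$. For the upper bound, let $L\le5$ be the number of consecutive equal signs starting at index $i$. Then $\epsilon_iv_{i+L}<\frac1{10}$, and
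$$\epsilon_iv_i\le\sum_{j=1}^Ls^{-j}+\frac{s^{-L}}{10}<0.99.$$

The initial signs $+,-,-$ give $v_{t_0+1}<-\frac12$, so $0<v_{t_0}<\frac25$. By the intermediate value theorem, $u_{t_0}=v_{t_0}$ at some $s\in W_0$. At this parameter, $u_i=v_i$ for all $t_0\le i\le t$.

Thus $k_t=k$ and $u_t=b$. The inequalities in (7) hold for $i\ge t_0$ because $js^{-j}\le1$ for $j\ge1$. For $i<t_0$ they hold once $t$ is large, because $|u_i|$ has a positive minimum on $W_0$. Hence $O(k,U)$ meets $P'$. ∎

## F. Proof of Theorem 1.4

**Step 1: The target.**

Let $\zeta$ be the piecewise linear interpolant of $(0,0)$, $(\frac17,\frac67)$, $(\frac67,\frac17)$, $(1,1)$. Put $f_0(x)=x$. Let $f_{j+1}=\zeta$ outside $[\frac27,\frac37]\cup[\frac47,\frac57]$, and set
$$f_{j+1}\Big(\frac{i+x}7\Big)=1-\frac{i+f_j(x)}7\qquad\text{for }i\in\{2,4\},\ x\in[0,1].$$
Each $f_j$ is a $6$-Lipschitz self-map of $[0,1]$ fixing $0$ and $1$. The recursion contracts the uniform distance by a factor $7$, so $f_j$ converges to a $6$-Lipschitz function $f$.

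The map $f_{j+1}$ is $\zeta$ composed with two rescaled copies of $f_j$, each extended by the identity. By induction, every $f_j$ is a composition of rescaled copies of $\zeta$ extended by the identity. These have at most five pieces, which proves the second assertion of the theorem.

Form a binary tree of intervals with root $[0,1]$, in which the children of a node are its third and fifth sevenths. Let $x_0<\dots<x_7$ divide a node $X$ of depth $j$ into sevenths. Up to a translation and a sign, and in *units* of $7^{-j-1}$, the values $f(x_0),\dots,f(x_7)$ are
$$0,\ 6,\ 5,\ 4,\ 3,\ 2,\ 1,\ 7.$$
On each seventh, $f$ stays between its endpoint values, and on $[x_0,x_1]$ it is affine. All descendants of $X$ lie in $B_X=[x_2,x_5]$.

**Step 2: Order constraints.**

Suppose that $\|\mathcal L_2\circ g^{\circ r}\circ\mathcal L_1-f\|_\infty\le\varepsilon=7^{-k^2}$. Put $K=\binom{k-1}2\le k^2-2$, and consider only nodes of depth at most $K$. Their units are at least $7\varepsilon$. For $0\le t\le r$, the map $h_t=g^{\circ t}\circ\mathcal L_1$ satisfies
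$$h_t(x)=h_t(x')\quad\Longrightarrow\quad|f(x)-f(x')|\le2\varepsilon.\tag{8}$$
This has the following consequence.

**(B)** *Let $a<x<b$. If $f(b)$ is more than $2\varepsilon$ from $f([a,x])$, and $f(a)$ is more than $2\varepsilon$ from $f([x,b])$, then $h_t(x)$ lies strictly between $h_t(a)$ and $h_t(b)$.*

Indeed, by (8), the interval $h_t([a,x])$ omits $h_t(b)$, and the interval $h_t([x,b])$ omits $h_t(a)$.

For a node $X$, property (B) places $h_t(x_1)$ and $h_t(x_6)$ strictly between $h_t(x_0)$ and $h_t(x_7)$. It also places $h_t(B_X)$ strictly between $h_t(x_1)$ and $h_t(x_6)$. Up to reversal, the images of the four points therefore appear in one of the orders
$$x_0,x_1,x_6,x_7\qquad\text{or}\qquad x_0,x_6,x_1,x_7.$$
In the second case, say that $X$ is *folded* at time $t$. It is not folded at time $0$, since $h_0$ is affine. It is folded at time $r$, since the second order is that of the values of $f$. Let $t_X$ be the first time at which $X$ is folded.

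**Step 3: Descendants are folded no later than their ancestors.**

Let $Y$ be a descendant of $X$, with division points $y_0,\dots,y_7$, and let $t=t_X$. Since $X$ is folded,
$$h_t(Y)\subseteq h_t(B_X)\subseteq h_t([x_0,x_1]).$$
Choose $y_i'\in[x_0,x_1]$ with $h_t(y_i')=h_t(y_i)$. By (8), the values of $f$ at $y_0',y_6',y_1',y_7'$ form a monotone sequence with gaps of at least $3\varepsilon$. As $f$ is strictly monotone on $[x_0,x_1]$, these four points also form a monotone sequence. By (B), so do their images under $h_t$. Hence $Y$ is folded at time $t$, and $t_Y\le t_X$.

**Step 4: Labeling the nodes.**

We claim that there is a nondegenerate interval $I_X$, whose endpoints are values of $g$ at breakpoints, such that
$$h_{t_X}(B_X)\subseteq I_X\subseteq h_{t_X}(X).\tag{9}$$

Put $p_i=h_{t_X-1}(x_i)$. The sequence $p_0,p_1,p_6,p_7$ is monotone. Suppose $g(p_0)<g(p_6)<g(p_1)<g(p_7)$; the reverse order is symmetric.

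The maximum of $g$ between $p_0$ and $p_6$ is at least $g(p_1)$. It exceeds the values at both ends, so it is attained at a breakpoint. Likewise, the minimum of $g$ between $p_1$ and $p_7$ is at most $g(p_6)$ and is attained at a breakpoint. Both values lie in $h_{t_X}(X)$, and the interval between them satisfies (9).

Since $g$ has at most $k-1$ breakpoints, there are at most $K$ possible labels $I_X$.

**Step 5: The contradiction.**

If a complete binary tree of depth $K$ carries at most $K$ labels, then some node shares its label with a descendant in each of its two subtrees. This is vacuous for $K=0$. For $K>0$, either the root is such a node, or one of its subtrees omits the root's label and induction applies.

Let $X$ be such a node, let $Y,Y'$ be the two descendants, and let $I$ be the common label. By Step 3, the integers $a=t_X-t_Y$ and $a'=t_X-t_{Y'}$ are nonnegative. By (9),
$$g^{\circ a}(I)\subseteq h_{t_X}(Y)\subseteq I,\qquad g^{\circ a'}(I)\subseteq h_{t_X}(Y')\subseteq I.$$
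The two iterates commute, so
$$g^{\circ(a+a')}(I)\subseteq g^{\circ a}(I)\cap g^{\circ a'}(I)\subseteq h_{t_X}(Y)\cap h_{t_X}(Y').$$
However, $f(Y)$ and $f(Y')$ are at least one unit of $X$ apart, so the last intersection is empty by (8). This contradiction proves Theorem 1.4. ∎
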